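# The Barker proposal off the coordinate axes: the limits of robustness in locally-balanced MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Livingstone and Zanella showed that when one coordinate of the target is shrunk by a factor $\lambda$, the spectral gap of the Barker proposal decays like $\lambda$, as does that of the random walk Metropolis. We show that this depends on the narrow direction being a coordinate axis. Take a strongly log-concave target with bounded Hessian in fixed dimension, and Gaussian or similar noise. If the narrow direction has $m$ non-zero coordinates, the gap has exact order $\lambda^3$, $\lambda^3/\log(1/\lambda)$ or $\lambda^m$, according as $m=2$, $m=3$ or $m\ge4$. We also find the exact order for several narrow directions in general position. For a Gaussian target that is narrow along the diagonal of $\mathbb R^d$, and Gaussian noise of scale $\sigma\le1$, the gap is exponentially small in $\min(d,\sigma^2/\lambda^2)$.

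We then determine how much can be recovered among coordinate-wise first-order locally-balanced proposals in fixed dimension. On a Gaussian target whose one narrow direction is drawn uniformly away from the coordinate hyperplanes, no balancing function and noise give an expected gap of larger order than $\lambda^2$, even if they are chosen knowing $\lambda$. An explicit balancing function attains $\lambda^2$ without knowing $\lambda$. On these targets the best member of the class is therefore slower than an untuned random walk by a factor of order $1/\lambda$.

## 1 Introduction

Gradient-based Markov chain Monte Carlo (MCMC) methods scale well with dimension, but can stall when the step-size is too large for some direction of the target. Livingstone and Zanella (2022), henceforth LZ, made this precise by shrinking one coordinate by a factor $\lambda$ while holding the tuning fixed. The spectral gap of the random walk Metropolis (RWM) is then $\Theta(\lambda)$, whereas that of the Metropolis-adjusted Langevin algorithm (MALA) is exponentially small. LZ introduced the class of first-order locally-balanced proposals, and proved that one member, the Barker proposal, also has gap $\Theta(\lambda)$. They called this property robustness to tuning.

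For MALA and the Gaussian RWM nothing is lost by taking the narrow direction to be an axis, because both are rotation invariant. The Barker proposal acts coordinate by coordinate. Narrow directions caused by correlation, as with collinear covariates or weakly identified parameters, are not axes, and diagonal pre-conditioning does not remove them. It is natural to ask whether the theorem of LZ extends to them.

The evidence so far has been reassuring. Vogrinc et al. (2023) established $d^{-1/3}$ scaling across the locally-balanced class for regular product targets, and found numerically that correlation barely changes the ranking of RWM, MALA and Barker. Vu et al. (2026) discuss the dependence on coordinates and propose versions with a random basis. They report that in their experience the Barker proposal does not suffer from this dependence as the Gibbs sampler does. Grazzi et al. (2026) obtain polynomial robustness for general algorithms by randomizing the step-size. Ridged targets were studied for RWM by Beskos et al. (2018), and slow mixing results for MALA were proved by Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022). We know of no earlier spectral gap estimates for the Barker proposal on a ridge that is not aligned with the axes.

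In this article we show that the theorem does not extend, and we find what replaces it. In Section 2 we consider smooth, strongly log-concave targets in fixed dimension. The exponent of $\lambda$ in the Barker gap lies between $m$ and $m+2$, where $m$ is the number of *coordinates* that the narrow directions involve, and we give the exact order in general position. We also show that on high-dimensional Gaussian targets the exponential decay seen for MALA returns. In Section 3 we treat one narrow direction of unknown orientation. We prove that on Gaussian targets $\lambda^2$ is the best order available to any coordinate-wise locally-balanced proposal, and we construct a balancing function that attains it with fixed tuning. All proofs are in the supplement.

### 1.1 Basic setup and notation

We work on $\mathbb R^d$ with $d\ge2$, Euclidean norm $|\cdot|$ and identity matrix $\mathbb I$. The score of the target is $s(x)=\nabla\log\pi(x)$. For a $\pi$-reversible kernel $P$,
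$$
\mathcal E(f)=\frac12\int (f(y)-f(x))^2\,\pi(dx)P(x,dy),\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}.
$$
Results of LZ are numbered as in the arXiv version.

A *coordinate-wise locally-balanced proposal* sets $y=x+w$. The increments $w_i$ are independent, with laws $q_i(s_i(x),w_i)\mu_i(dw_i)$, where
$$
q_i(t,w)=\frac{g_i(e^{tw})}{\int g_i(e^{tw'})\mu_i(dw')}. \tag{1}
$$
Here the noise $\mu_i$ is a symmetric probability measure on $\mathbb R$, the balancing function $g_i>0$ satisfies $g_i(t)=tg_i(1/t)$, and the denominator is assumed finite. The proposal is accepted or rejected by the Metropolis–Hastings rule. MALA corresponds to $g_i(t)=\sqrt t$ with Gaussian noise, and the Barker proposal to $g_i(t)=t/(1+t)$.

## 2 Robustness to tuning in arbitrary directions

### 2.1 Analytical framework

Let $V\subset\mathbb R^d$ be a subspace of dimension $k\in\{1,\dots,d-1\}$. Let $\Pi_V$ and $\Pi_\perp$ be the orthogonal projections onto $V$ and $V^\perp$. For $\lambda\in(0,1]$ we consider the target
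$$
\pi^{(\lambda,V)}(x)=\lambda^{-k}\pi(S^{-1}x),\qquad S=\lambda\Pi_V+\Pi_\perp .
$$
The family studied by LZ is the case $V=\mathrm{span}(e_1,\dots,e_k)$.

**Condition 2.1.** $\pi\propto e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $\mathbb I\preceq\nabla^2U\preceq\kappa\mathbb I$ for some $\kappa<\infty$.

**Condition 2.2.** Each $\mu_i$ has a density that does not depend on $\lambda$, is bounded, and is bounded away from zero on compact sets.

Condition 2.2 covers Gaussian, Laplace and Student noise and the bimodal Gaussian mixtures of Vogrinc et al. (2023), with any fixed diagonal pre-conditioner.

The *support* of $V$ is the set $I$ of coordinates that do not vanish identically on $V$, and we put $m=|I|$. Then $m\ge k$, with equality exactly when $V$ is spanned by axes. We say that $V$ is in *general position* if $m>k$ and no non-zero vector of $V$ vanishes at $k$ of the coordinates in $I$. Every line other than an axis is in general position. A uniformly random subspace is almost surely in general position, with $m=d$.

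Our benchmark is the Gaussian RWM kernel $P^R_\lambda$ with a fixed step-size. By rotation invariance, Theorem 2.1 and Section 2.5 of LZ apply to every $V$. They give
$$
\mathrm{Gap}(P^R_\lambda)\ge\lambda^k\,\mathrm{Gap}(P_1^R), \tag{2}
$$
and the order is exactly $\lambda$ when $k=1$. Under Condition 2.1 we have $\mathrm{Gap}(P_1^R)>0$ (Andrieu et al., 2024).

### 2.2 The Barker proposal in fixed dimension

Write $P^B_{\lambda,V}$ for the Barker kernel with target $\pi^{(\lambda,V)}$. For $m>k$ define
$$
\psi_{m,k}(\lambda)=
\begin{cases}
\lambda^m, & m>3k,\\
\lambda^m/\log(1/\lambda), & m=3k,\\
\lambda^{m+1}, & m=3k-1,\\
\lambda^{m+2}\log(1/\lambda), & m=3k-2,\\
\lambda^{m+2}, & m<3k-2.
\end{cases}
$$

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2, and fix $d$ and $V$. The following hold as $\lambda\downarrow0$.*

*(i) If $m=k$, then $\mathrm{Gap}(P^B_{\lambda,V})=\Theta(\lambda^k)$.*

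*(ii) If $m>k$, then $c\,\psi_{m,k}(\lambda)\le\mathrm{Gap}(P^B_{\lambda,V})\le C\lambda^m$ for some constants $c,C>0$.*

*(iii) If $V$ is in general position, then $\mathrm{Gap}(P^B_{\lambda,V})=\Theta(\psi_{m,k}(\lambda))$.*

For one narrow direction this settles every orientation:

| Non-zero coordinates | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| RWM gap | $\lambda$ | $\lambda$ | $\lambda$ | $\lambda$ |
| Barker gap | $\lambda$ | $\lambda^3$ | $\lambda^3/\log(1/\lambda)$ | $\lambda^m$ |

The first column is the result of LZ. Already for a strongly correlated bivariate Gaussian, the Barker gap is of smaller order than the gap $\Theta(\lambda^2)$ of the Gibbs sampler (Roberts and Sahu, 1997).

The intuition is as follows. Coordinate $i$ rarely moves against its partial derivative by much more than $1/|s_i|$. At a typical point the $s_i$ with $i\in I$ have order $1/\lambda$, and a step along the ridge must oppose some of them. A proposal therefore survives only if all $m$ increments happen to be $O(\lambda)$.

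Longer steps are possible near the crest of the ridge. At distance $\varepsilon\lambda$ from it they have length $\lambda/\varepsilon$, and their stationary frequency is $\lambda^m\varepsilon^{3k-m}$. The five cases reflect the competition between reaching such a layer and travelling within it.

### 2.3 High dimensions and random bases

The constants in Theorem 2.1 depend on $d$. The next bound is uniform in $d$. For a unit vector $v$ let
$$
\pi^{(\lambda,v)}=N\big(0,\ \mathbb I-(1-\lambda^2)vv^T\big), \tag{3}
$$
which is $\pi^{(\lambda,V)}$ for standard Gaussian $\pi$ and $V=\mathbb Rv$.

**Theorem 2.2.** *There are universal constants $c,C>0$ with the following property. For all $d$, $v$ and $\lambda,\sigma\in(0,1]$, the Barker kernel with target (3) and noise $N(0,\sigma^2)$ satisfies*
$$
\mathrm{Gap}(P^B_{\lambda,v})\le C\prod_{i=1}^d\Big(1+\frac{c\,\sigma^2v_i^2}{\lambda^2}\Big)^{-1/2}. \tag{4}
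$$
*Suppose instead that each step is performed in a fresh Haar-distributed orthonormal basis, as in Algorithm 2 of Vu et al. (2026). Then, for every $v$, the gap is at most the average of the right-hand side of (4) over the unit sphere.*

For $v=(1,\dots,1)/\sqrt d$ the bound is at most $C\exp\{-c'\min(d,\sigma^2/\lambda^2)\}$. Take for example $\sigma=d^{-1/2}$ and $\lambda=1/d$. The Barker gap is then at most $Ce^{-c'd}$. The RWM with the same step-size has gap at least a multiple of $d^{-2}$, by (2) and the bound $\mathrm{Gap}(P^R_1)\ge c/d$ of Andrieu et al. (2024).

**Remark 2.1.** A Haar basis does not restore robustness. On the part of the sphere where a given coordinate is largest in modulus, the other coordinates have a bounded density. For fixed $d$ and $\sigma$, the average of (4) is therefore $O(\lambda^d\log^{d-1}(1/\lambda))$.

**Remark 2.2.** The bound (4) is not caused by a rare region. It comes from the difficulty of leaving $\{|v^Tx|\ge\lambda\}$, which has probability about $0.32$.

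## 3 The best robustness available under local balance

### 3.1 A bound for all balancing functions and noise distributions

One might hope to recover the rate $\lambda$ through another balancing function, or through noise with atoms or mass at many scales. The next result rules this out. For $0<\delta<d^{-1/2}$, let $\Omega_\delta$ be the set of unit vectors with $\min_i|v_i|\ge\delta$.

**Theorem 3.1.** *There is a constant $C$, depending only on $d$ and $\delta$, such that the following holds. Take any proposal of the form (1), where the $g_i$ and $\mu_i$ may depend on $\lambda$ but not on $v$. Let $P_{\lambda,v}$ be its Metropolis–Hastings kernel for the target (3). If $v$ is uniform on $\Omega_\delta$, then*
$$
\mathbb E\big[\mathrm{Gap}(P_{\lambda,v})\big]\le C\lambda^2\qquad\text{for all }\lambda\in(0,1].
$$
*The same holds for any mixture of such kernels whose weights depend on neither the state nor $v$.*

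The theorem covers MALA and Barker with any step-size chosen as a function of $\lambda$. It also covers their auxiliary-variable randomizations in the sense of Grazzi et al. (2026).

Two facts drive the proof. First, every proposal (1) chooses the sign of $w_i$, given $|w_i|$, by the same logistic rule, as Vogrinc et al. (2023, Section 4.2) noticed for two-point noise. Second, increments drawn independently cannot be well matched to an unknown ridge in both the forward and the reverse move. To show this, we exchange one coordinate between the forward and reverse proposal densities.

### 3.2 A balancing function that attains the bound

Consider
$$
g_*(t)=\sqrt t\,\exp\{-\tfrac12(\log t)^2\}.
$$
It has the form $\sqrt t\,h(\log t)$ with $h$ even, so it is a balancing function (Vogrinc et al., 2023, Proposition 1). Unlike the Barker and Langevin choices it is not monotone. With noise $N(0,\sigma^2)$ the proposal (1) is Gaussian, and each iteration needs one new gradient.

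> **Algorithm 1. One step with balancing function $g_*$.**
>
> **Require:** the current point $x$ and a scale $\sigma>0$.
> 1. For each $i$, set $\tau_i^2=\sigma^2/(1+\sigma^2s_i(x)^2)$.
> 2. Draw $y_i\sim N(x_i+\tau_i^2s_i(x)/2,\ \tau_i^2)$ independently.
> 3. Accept or reject $y$ by the Metropolis–Hastings rule.

Shrinking the step where the gradient is large is a familiar device; see Li et al. (2016) and the Hop kernel of Ludkin and Sherlock (2023). Here it arises within the locally-balanced class, and it attains the optimal order for that class. Write $P^*_{\lambda,v}$ for the kernel of Algorithm 1 with target $\pi^{(\lambda,\mathbb Rv)}$.

**Theorem 3.2.** *Assume Condition 2.1, and fix $\sigma>0$ and a unit vector $v$. There are $c,\lambda_0>0$, depending only on $d$, $\kappa$, $\sigma$ and $\min_{i\in I}|v_i|$, such that*
$$
\mathrm{Gap}(P^*_{\lambda,v})\ge c\lambda^2\qquad\text{for all }\lambda\le\lambda_0 .
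$$

The largest possible expected gap in Theorem 3.1 is thus $\Theta(\lambda^2)$, and knowledge of $\lambda$ is not needed to reach it.

**Remark 3.1.** The function $g_*$ and its derivatives are bounded, so Proposition 4.1 of LZ applies. For smooth product targets, the log acceptance ratio in each coordinate is therefore $O(\sigma^3)$. This is the property behind $d^{-1/3}$ scaling, although we do not prove a scaling limit for Algorithm 1.

## 4 Discussion

For one narrow direction of generic orientation in a Gaussian target of fixed dimension $d\ge4$, the gap has order $\lambda$ for the random walk and $\lambda^d$ for the Barker proposal. The best coordinate-wise locally-balanced proposal lies between them, at $\lambda^2$. The Barker gap is still polynomial in $\lambda$ for fixed $d$, so the qualitative contrast with untuned MALA survives. The parity with the random walk is lost, and in high dimensions Theorem 2.2 gives exponential decay over a wide range of $\lambda$.

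These results concern the situation before a dense pre-conditioner has been learned. They suggest mixing in random walk steps during that phase, since an equal mixture of two kernels keeps half the gap of each.

Three questions remain open here. We have not found the exact order for subspaces that are neither aligned nor in general position, where Theorem 2.1(ii) leaves a factor of at most $\lambda^{-2}$. We have not found the best untuned locally-balanced scheme for $k\ge2$. Nor have we tracked the dependence on $d$ in Section 3.

---

# Supplement

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $\lambda$, the test function and the points involved. We write $a\asymp b$ if also $b\lesssim a$. Constants $c,C$ may change from line to line. Except in Section B.4, $\lambda$ is taken sufficiently small.

## A Tools to bound spectral gaps

For upper bounds we use test functions and the conductance bound
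$$
\mathrm{Gap}(P)\le\frac2{\pi(A)}\int_A\pi(dx)P(x,A^c),\qquad 0<\pi(A)\le\tfrac12. \tag{5}
$$

For lower bounds it suffices to consider bounded Borel $f$. Put $\Gamma(x)=\int(f(y)-f(x))^2P(x,dy)$, so that $\int\Gamma\,d\pi=2\mathcal E(f)$. We combine three standard ideas: overlap of transition kernels (as in Andrieu et al., 2024), chaining along paths (Diaconis and Stroock, 1991), and a local Poincaré inequality together with an inward drift (Bakry et al., 2008).

We say that $x$ and $x'$ have *overlap* $\theta$ if $P(x,\cdot)$ and $P(x',\cdot)$ both dominate one measure of mass $\theta$.

**Lemma A.1.** *If $x$ and $x'$ have overlap $\theta>0$, then $(f(x)-f(x'))^2\le2(\Gamma(x)+\Gamma(x'))/\theta$.*

*Proof.* Integrate $(f(x)-f(x'))^2\le2(f(x)-f(y))^2+2(f(x')-f(y))^2$ in $y$ against the common measure. ∎

Call a probability measure $\nu\propto e^{-W}$ on $\mathbb R^n$ *regular* if $\nabla W(0)=0$ and $\mathbb I\preceq\nabla^2W\preceq\kappa\mathbb I$. Below, $\varrho$ ranges over $\{1,2,4,\dots\}$.

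**Lemma A.2.** *For each $\alpha>0$ there is $\varrho_0(\alpha,n)$ such that, for regular $\nu$, $\varrho\ge\varrho_0$, $t\in[0,1]$ and $H\ge0$,*
$$
\int_{\varrho/2<|z|\le\varrho}H\big((1-t\alpha/\varrho^2)z\big)\,\nu(dz)\le2e^{-t\alpha/8}\int_{\varrho/4<|z|\le\varrho}H\,d\nu .
$$

*Proof.* Let $\theta=1-t\alpha/\varrho^2$, and take $\varrho_0$ so large that $\theta\ge2^{-1/n}$. Since $z\cdot\nabla W(rz)\ge r|z|^2$, on the annulus we have
$$
W(z)-W(\theta z)\ge(1-\theta^2)|z|^2/2\ge t\alpha/8.
$$
Now change variables from $z$ to $\theta z$. ∎

**Lemma A.3.** *There are $L$ and $C$, depending only on $n$ and $\kappa$, with the following property. Let $\nu$ be regular, $h$ bounded and $G\ge0$. Suppose that for each $\varrho$ there is a probability measure $\omega_\varrho$ on $[0,1]$ such that*
$$
(h(z+\zeta)-h(z))^2\le\int G(z+t\zeta)\,\omega_\varrho(dt)\qquad\text{whenever }|z|\le\varrho,\ |\zeta|\le L/\varrho .
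$$
*Then $\mathrm{Var}_\nu h\le C\int G\,d\nu$.*

*Proof.* Take $\alpha=32$, a dyadic $\varrho_0$ from Lemma A.2, and $L=\max(32,2\varrho_0^2)$. Subtract a constant so that $h$ has zero $\nu$-mean on $B_0=\{|z|\le\varrho_0\}$. The density of $\nu$ is $\asymp1$ on $B_0$, and the hypothesis applies to any two points of $B_0$. Hence
$$
\int_{B_0}h^2d\nu\lesssim\int\!\!\int_{B_0\times B_0}G((1-t)z+tz')\,dz\,dz'\,\omega_{\varrho_0}(dt)\lesssim\int G\,d\nu .
$$
In the last step we change variables in whichever of $z,z'$ has coefficient at least $1/2$.

On each annulus $\varrho/2<|z|\le\varrho$ outside $B_0$, put $Tz=(1-32/\varrho^2)z$. A point lies in at most two of the enlarged annuli of Lemma A.2. Therefore
$$
\int_{B_0^c}(h-h\circ T)^2d\nu\le4\int G\,d\nu,\qquad\int_{B_0^c}(h\circ T)^2d\nu\le4e^{-4}\int h^2d\nu .
$$
So $\int h^2d\nu\le C\int G\,d\nu+8e^{-4}\int h^2d\nu$, and $8e^{-4}<1$. ∎

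## B Proofs

### B.1 Coordinates and the flow of accepted moves

Write $\pi_\lambda$ for $\pi^{(\lambda,V)}$ and $s$ for its score. The algorithms commute with translations, so we assume $\nabla U(0)=0$. For a point $x$ put
$$
\tilde x=S^{-1}x=u+z\quad(u\in V,\ z\in V^\perp),\qquad\eta=\Pi_V\nabla U(\tilde x).
$$
Then
$$
s(x)=-\eta/\lambda-\Pi_\perp\nabla U(\tilde x). \tag{6}
$$

For fixed $z$, the map $u\mapsto\eta$ is a diffeomorphism of $V$ with derivative between $\mathbb I$ and $\kappa\mathbb I$. So $(u,z)\mapsto(\eta,z)$ is bi-Lipschitz and fixes the origin. We use $(\eta,z)$ as coordinates, with $dx\asymp\lambda^kd\eta\,dz$. The law of $(\eta,z)$ under $\pi_\lambda$ does not depend on $\lambda$.

Subscripts on vectors always refer to the original axes. We have $V^\perp=N\oplus\mathbb R^{I^c}$, where $N=V^\perp\cap\mathbb R^I$ has dimension $m-k$. For $\zeta\in V^\perp$, let $\zeta_I$ denote its component in $N$.

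Put $\lambda_i=\lambda$ for $i\in I$ and $\lambda_i=1$ otherwise. For $y=x+w$, Condition 2.1 gives
$$
|s_i(y)-s_i(x)|\le\frac{\kappa|\tilde y-\tilde x|}{\lambda_i},\qquad\log\frac{\pi_\lambda(y)}{\pi_\lambda(x)}\ge w\cdot s(x)-\frac\kappa2|\tilde y-\tilde x|^2. \tag{7}
$$

Now take any proposal (1), and let $\mu=\bigotimes_i\mu_i$. Use primes for quantities at $y=x+w$, and put $\zeta=z'-z$ and $D=|\tilde x|^2+|\tilde y|^2$. In stationarity, accepted moves have density
$$
F(x,w)=\min\Big\{\pi_\lambda(x)\prod_iq_i(s_i,w_i),\ \pi_\lambda(y)\prod_iq_i(s_i',-w_i)\Big\}
$$
with respect to $dx\,\mu(dw)$. Both $F$ and this measure are invariant under the reversal $(x,w)\mapsto(y,-w)$.

Let $\bar q_i(t,w)=q_i(t,w)+q_i(t,-w)$. This is even in $w$ and has $\mu_i$-integral $2$. The identity $g_i(t)=tg_i(1/t)$ gives
$$
q_i(t,w)=\frac{\bar q_i(t,w)}{1+e^{-tw}}. \tag{8}
$$
For the Barker proposal $\bar q_i\equiv2$.

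**Lemma B.1.** *Under Condition 2.1, with constants depending only on $d$ and $\kappa$,*
$$
F\lesssim\lambda^{-k}\exp\Big\{-cD-\frac c\lambda\sum_i|\zeta_i|(|\eta_i|+|\eta'_i|)\Big\}\prod_i\big(\bar q_i(s_i,w_i)\,\bar q_i(s_i',w_i)\big)^{1/2}.
$$

*Proof.* Bound the minimum by the geometric mean, and note that $\sqrt{\pi_\lambda(x)\pi_\lambda(y)}\lesssim\lambda^{-k}e^{-D/4}$. Write $t_-=\max(-t,0)$. By (8), for any $\theta\in(0,1]$,
$$
q_i(s_i,w_i)\le\bar q_i(s_i,w_i)\,e^{-\theta(w_is_i)_-}.
$$
Since $w=\zeta+\lambda(u'-u)$, equation (6) gives $w_is_i=-\zeta_i\eta_i/\lambda+O(D)$. Also $w\cdot s=-(\tilde y-\tilde x)\cdot\nabla U(\tilde x)=O(D)$. Hence
$$
2\sum_i(w_is_i)_-=\sum_i|w_is_i|-w\cdot s\ge\frac1\lambda\sum_i|\zeta_i\eta_i|-CD .
$$
The reverse move satisfies the same bound with $\eta'$ in place of $\eta$. Choose $\theta$ small enough that $e^{-D/4}$ absorbs the terms $C\theta D$. ∎

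### B.2 Proof of Theorem 2.1: upper bounds

By Lemma B.1 and Condition 2.2, accepted Barker moves have density in $(\eta,\eta',z,\zeta)$ at most
$$
C\lambda^k\exp\Big\{-c(|\eta|^2+|\eta'|^2+|z|^2+|\zeta|^2)-\frac c\lambda\sum_i|\zeta_i|(|\eta_i|+|\eta_i'|)\Big\}. \tag{9}
$$

*Every $V$.* Choose $\eta^\circ\in V$ with $\eta_i^\circ\ne0$ for all $i\in I$. Let $A$ be a small fixed ball around $(\eta^\circ,0)$ in the coordinates $(\eta,z)$. Then $\pi_\lambda(A)\in(0,1/2]$ is constant, and $\sum_i|\zeta_i\eta_i|\gtrsim|\zeta_I|$ on $A$. Integrating (9) over starting points in $A$ gives at most $C\lambda^k\lambda^{m-k}$. By (5), the gap is $O(\lambda^m)$. This proves the upper bounds in (i) and (ii), and in (iii) when $m>3k$.

*General position.* A non-zero $\eta\in V$ has at most $k-1$ zeros in $I$. A non-zero $\zeta\in N$ has more than $k$ non-zero coordinates, because $V$ projects onto $\mathbb R^{I'}$ for each $I'\subset I$ of size $k$. So their supports meet. By compactness and homogeneity,
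$$
\sum_i|\zeta_i\eta_i|\gtrsim|\zeta_I||\eta|\qquad(\eta\in V,\ \zeta\in V^\perp).
$$
Put $\varepsilon=(|\eta|^2+|\eta'|^2)^{1/2}$ and $\gamma=3k-m$. Integrating $z$ and $\zeta$ out of (9) gives, for $j\in\{0,2\}$ and $H\ge0$,
$$
\int|\zeta_I|^jH(\eta,\eta')\,F\,dx\,d\mu\lesssim\lambda^k\int_{V\times V}H\,e^{-c\varepsilon^2}\min(1,\lambda/\varepsilon)^{m-k+j}\,d\eta\,d\eta'. \tag{10}
$$

Fix a unit vector $e\in N$. If $\gamma\ge1$, take $f=e\cdot z$, whose variance is a positive constant. Polar coordinates in $V\times V$ give
$$
\mathcal E(f)\lesssim\lambda^{m+\gamma}+\lambda^{m+2}\int_\lambda^\infty\varepsilon^{\gamma-3}e^{-c\varepsilon^2}d\varepsilon .
$$
This has order $\lambda^{m+1}$ for $\gamma=1$, order $\lambda^{m+2}\log(1/\lambda)$ for $\gamma=2$, and order $\lambda^{m+2}$ for $\gamma\ge3$.

If $\gamma=0$, let $\ell=\log(1/\lambda)$ and $\chi(t)=\min\{1,\ell^{-1}\log_+(t/\lambda)\}$. Take $f=\chi(|\eta|)\sin(e\cdot z)$. By dominated convergence its variance tends to that of $\sin(e\cdot z)$, which is positive. Moreover
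$$
(f(y)-f(x))^2\le\frac2{\ell^2}\Big\{\mathbf 1_{\varepsilon>\lambda}\log^2\frac{|\eta|}{|\eta'|}+|\zeta_I|^2\log_+^2\frac\varepsilon\lambda\Big\}.
$$
The function $\log^2(|\eta|/|\eta'|)$ is homogeneous of degree zero and integrable on the unit sphere of $V\times V$. So (10) yields
$$
\mathcal E(f)\lesssim\frac{\lambda^m}{\ell^2}\int_\lambda^\infty\frac{e^{-c\varepsilon^2}}\varepsilon\,d\varepsilon+\frac{\lambda^{m+2}}{\ell^2}\int_\lambda^\infty\frac{\log^2(\varepsilon/\lambda)}{\varepsilon^3}\,d\varepsilon\lesssim\frac{\lambda^m}\ell .\qquad∎
$$

### B.3 Proof of Theorem 2.1: lower bounds

**Lemma B.2.** *Fix $K\ge2$. For the Barker kernel the following hold, with constants depending on $K$.*

*(a) If $|x_i-x_i'|\le K\lambda_i$ for all $i$, then $x$ and $x'$ have overlap $\gtrsim\lambda^m$.*

*(b) Let $\lambda\le\varepsilon\le1$, $x=(\eta,z)$ and $x'=(\eta',z')$. If $|\eta|,|\eta'|\le K\varepsilon$, $|z|\le K\varepsilon/\lambda$ and $|z-z'|\le K\lambda/\varepsilon$, then $x$ and $x'$ have overlap $\gtrsim\lambda^m\varepsilon^{2k-m}$.*

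*Proof.* Suppose a move from $x$ to $y=x+w$ satisfies, for all $i$,
$$
|\tilde y-\tilde x|\le C,\qquad w_is_i(x)\ge-C,\qquad|w_i||s_i(y)-s_i(x)|\le C. \tag{11}
$$
Then $|w|\le C$, so the forward proposal density is $\gtrsim1$. Since $\max(w_is_i(y),0)\le w_is_i(x)+2C$, the reverse proposal density is $\gtrsim e^{-w\cdot s(x)}$. By (7), the density of an accepted move from $x$ to $y$ is therefore $\gtrsim1$. It remains to find a set of points $y$, of the stated volume, for which (11) holds from both $x$ and $x'$. Let $\varsigma_i\in\{\pm1\}$ be the sign of $s_i(x)$, with $\varsigma_i=1$ if $s_i(x)=0$.

(a) Take the box $\varsigma_i(y_i-x_i)\in[K\lambda_i,(K+1)\lambda_i]$, which has volume $\lambda^m$. From either starting point, $0\le\varsigma_iw_i\lesssim\lambda_i$. The points $\tilde x,\tilde x',\tilde y$ are at bounded distances from one another, so (11) follows from (7).

(b) Take the points $y=(\eta'',z'')$ with
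$$
|\eta''|\le\varepsilon,\qquad|(z''-z)_I|\le\lambda/\varepsilon,\qquad\varsigma_i(z_i''-z_i)\in[K,K+1]\ \text{ for }i\notin I .
$$
This set has volume $\asymp\lambda^k\varepsilon^k(\lambda/\varepsilon)^{m-k}$. Again $\tilde x,\tilde x',\tilde y$ are at bounded distances, and the coordinates $i\notin I$ are handled as in (a). For $i\in I$, equation (6) gives $|s_i|\lesssim\varepsilon/\lambda$ at all three points, while $|w_i|\lesssim\lambda/\varepsilon$. So (11) holds. ∎

Fix a bounded $f$. Let $\varepsilon_j=2^{-j}$ and $R_j=\{\eta\in V:\varepsilon_j/2<|\eta|\le\varepsilon_j\}$ for $j\ge0$. Define
$$
f_j(z)=\frac1{|R_j|}\int_{R_j}f(\eta,z)\,d\eta,\qquad G_j(z)=\int_{R_j}\Gamma(\eta,z)\,d\eta,\qquad G(z)=\mathbb E[\Gamma\mid z],
$$
and put $h=f_0$. The conditional density of $\eta$ given $z$ is $\asymp1$ on the unit ball, uniformly in $z$. Hence $\sum_jG_j\lesssim G$.

Let $W(z)=\min_uU(u+z)$ and $\nu\propto e^{-W}$. The Hessian of $W$ is a Schur complement of that of $U$, so $\nu$ is regular. The marginal density of $z$ is $\asymp\nu$, and so $\int G\,d\nu\lesssim\mathcal E(f)$.

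*Step 1: across the ridge.* The conditional law of $u$ given $z$ is regular after centring. Lemmas B.2(a) and A.1 apply to any two points with the same $z$ and $|u-u'|\le L$. Lemma A.3, with $\omega_\varrho$ uniform on $\{0,1\}$, then gives $\mathrm{Var}(f\mid z)\lesssim\lambda^{-m}G(z)$. By Jensen's inequality $(h(z)-\mathbb E[f\mid z])^2\lesssim\mathrm{Var}(f\mid z)$. Therefore
$$
\mathrm{Var}_{\pi_\lambda}f\lesssim\lambda^{-m}\mathcal E(f)+\mathrm{Var}_\nu h. \tag{12}
$$

*Step 2: along the ridge.* Let $|z|\le\varrho$ and $|\zeta|\le L/\varrho$, and put $\Delta=h(z+\zeta)-h(z)$. If $\varrho\ge1/\lambda$, or if $m=k$, then Lemma B.2(a) applies to $(\eta,z)$ and $(\eta',z+\zeta)$ for all $\eta,\eta'\in R_0$. Averaging Lemma A.1 gives
$$
\Delta^2\lesssim\lambda^{-m}\{G(z)+G(z+\zeta)\}. \tag{13}
$$
Together with Lemma A.3 and (12), this proves (i).

Now let $m>k$ and $\varrho<1/\lambda$, and recall that $\gamma=3k-m$. Suppose $\varepsilon_j\ge\lambda\varrho$. Let $z_1,z_2$ lie on the segment from $z$ to $z+\zeta$, with $|z_1-z_2|\le L\lambda/\varepsilon_j$. Averaging Lemmas B.2(b) and A.1 over the shells gives
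$$
\begin{aligned}
(f_j(z_1)-f_j(z_2))^2&\lesssim\lambda^{-m}\varepsilon_j^{-\gamma}\{G_j(z_1)+G_j(z_2)\},\\
(f_j(z_1)-f_{j-1}(z_1))^2&\lesssim\lambda^{-m}\varepsilon_j^{-\gamma}\{G_j(z_1)+G_{j-1}(z_1)\}\qquad(j\ge1).
\end{aligned}
$$
Choose any $J\ge0$ with $\varepsilon_J\ge\lambda\varrho$. Descend from level $0$ to level $J$ at $z$. Then travel to $z+\zeta$ in $M=\lceil\varepsilon_J/(\lambda\varrho)\rceil$ equal steps, and return to level $0$. The Cauchy–Schwarz inequality gives
$$
\lambda^m\Delta^2\lesssim\Big(\sum_{j=1}^J\varepsilon_j^{-\gamma}\Big)\{G(z)+G(z+\zeta)\}+\frac{\varepsilon_J^{2-\gamma}}{(\lambda\varrho)^2}\cdot\frac1{M+1}\sum_{l=0}^MG_J\Big(z+\frac{l\zeta}M\Big). \tag{14}
$$

*Step 3: choosing the level.* In each case below, (13) and (14) verify the hypothesis of Lemma A.3 for a function $C\lambda^{-m}G^*$.

- If $\gamma\le1$, take the largest admissible $J$, so that $\lambda\le\varepsilon_J<2\lambda\varrho$. Both coefficients in (14) are $\lesssim\sum_{j=0}^J\varepsilon_j^{-\gamma}$. We may take $G^*=G$ for $\gamma<0$, $G^*=G\log(1/\lambda)$ for $\gamma=0$, and $G^*=G/\lambda$ for $\gamma=1$.
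- If $\gamma\ge3$, take $J=0$ and $G^*=G/\lambda^2$.
- If $\gamma=2$, let $J^*$ minimise $\int G_j\,d\nu$ over the levels with $\varepsilon_j\ge\sqrt\lambda$. Then $\int G_{J^*}d\nu\lesssim\mathcal E(f)/\log(1/\lambda)$. Use $J=J^*$ when $\varrho\le\lambda^{-1/2}$, and $J=0$ otherwise. We may take $G^*=G/\lambda+G_{J^*}/\lambda^2$.

In all cases $\mathrm{Var}_\nu h\lesssim\mathcal E(f)/\psi_{m,k}(\lambda)$. Since $\psi_{m,k}(\lambda)\lesssim\lambda^m$, inequality (12) completes the proof. General position was not used. ∎

### B.4 Proof of Theorem 2.2

All constants in this section are universal.

**Lemma B.3.** *Let $\xi\sim N(0,1)$. Given $\xi$, let $W$ be a one-dimensional Barker increment with score $h+\xi$ and noise $N(0,\sigma^2)$. There are $\theta\in(0,1/16]$ and $c>0$ such that, for all $h\in\mathbb R$ and $\sigma\le1$,*
$$
\mathbb E\,e^{-\theta hW}\le(1+c\sigma^2h^2)^{-1/2}.
$$

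*Proof.* By symmetry take $h\ge0$. Put $r=\sigma h$, $T=W/\sigma$ and $M_\theta=\mathbb Ee^{-\theta rT}$. Then $|T|$ is half-normal, and
$$
\mathbb P(T<0\mid|T|=t)=\mathbb E\frac1{1+e^{t(r+\sigma\xi)}}\le\mathbb Ee^{-t(r+\sigma\xi)/2}\le e^{-tr/2+t^2/8}.
$$
For $\theta\le1/4$ it follows that
$$
M_\theta\le2\,\mathbb Ee^{-\theta r|T|+T^2/8}\le\frac2{\theta r}.
$$

If $r\ge16$, then $M_{1/4}\le1/2$, and Jensen's inequality gives $M_\theta\le2^{-4\theta}$. So $M_\theta^{-2}\ge\max(2^{8\theta},\theta^2r^2/4)$. A convex combination of these two numbers shows that $M_\theta^{-2}\ge1+c(\theta)r^2$.

If $r\le16$, use
$$
\mathbb E[T\mid|T|=t]=t\,\mathbb E\tanh\{t(r+\sigma\xi)/2\}.
$$
This vanishes at $r=0$ and increases in $r$. Its derivative in $r$ is bounded below by a positive constant when $t\in[1,2]$, $r\le16$ and $\sigma\le1$. Hence $\mathbb ET\ge c_1r$. For a sufficiently small $\theta\le1/16$,
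$$
M_\theta\le1-\theta c_1r^2+\tfrac12\theta^2r^2\,\mathbb E[T^2e^{|T|}]\le1-\tfrac12\theta c_1r^2 .
$$
Fix this $\theta$. The two ranges together give the claim. ∎

For $c\le1/4$, the product in (4) is at least $e^{-1/(8\lambda^2)}$. Since the conductance bound in (5) is at most $2$, we may therefore assume $\lambda\le1/2$.

Let $X\sim\pi^{(\lambda,v)}$, and let $W$ be the proposed increment. With $\beta=\lambda^{-2}-1$, the score has covariance $\mathbb I+\beta vv^T$. So we may write
$$
s(X)=\xi+\sqrt\beta\,Yv,
$$
with independent $\xi\sim N(0,\mathbb I)$ and $Y\sim N(0,1)$. Given $Y$, the coordinates $W_i$ are independent and distributed as in Lemma B.3 with $h=\sqrt\beta\,Yv_i$. Put
$$
p=-v\cdot X/\lambda=\lambda\,v\cdot\xi+\sqrt{1-\lambda^2}\,Y,\qquad A=\{|p|\ge1\}.
$$

By symmetry, the stationary probability of starting in $A$ and leaving it is at most $2\,\mathbb P\{p\ge1,\ v\cdot W<\lambda(p+1)\}$. The event $|\lambda v\cdot\xi|>1/2$ has probability at most $2e^{-1/(8\lambda^2)}$, which is absorbed in (4). Outside it, $p\ge1$ implies $Y\ge1/2$ and $p+1\le4Y$.

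For $Y\ge1/2$, Markov's inequality and Lemma B.3 give
$$
\mathbb P(v\cdot W\le4\lambda Y\mid Y)\le e^{4\theta Y^2}\,\mathbb E\big[e^{-\theta\sqrt\beta\,Y\,v\cdot W}\mid Y\big]\le e^{Y^2/4}\prod_i\Big(1+\frac{c\sigma^2\beta v_i^2}4\Big)^{-1/2}.
$$
Now $\mathbb Ee^{Y^2/4}=\sqrt2$ and $\beta\ge3/(4\lambda^2)$, so (5) gives (4).

In the basis given by an orthogonal matrix $O$, the same estimate holds for the same set $A$, with $v$ replaced by $O^Tv$. The probability of leaving $A$ is linear in the kernel. Averaging over $O$ proves the second statement. ∎

### B.5 Proof of Theorem 3.1

Constants here depend only on $d$ and $\delta$. The claim is trivial unless $\lambda$ is small. The test function $e\cdot x$, for a unit vector $e\perp v$, shows that the gap is at most $\frac12\int|w|^2F\,dx\,d\mu$. We bound the integral of this quantity over $v\in\Omega_\delta$. It is linear in the kernel, so mixtures are covered as well.

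With $\beta=\lambda^{-2}-1$ we have
$$
s=-(\mathbb I+\beta vv^T)x,\qquad s'=s-(\mathbb I+\beta vv^T)w,\qquad\Pi_\perp s=-z,\qquad D\ge\lambda^2(|s|^2+|s'|^2).
$$
Call a move *short* if $|w|\le C_0\lambda^2(|s|+|s'|)$, where $C_0$ is fixed below, and *long* otherwise. By reversal symmetry, short moves contribute at most $4C_0^2\lambda^4\,\mathbb E|s|^2\lesssim\lambda^2$. Split the long moves according to which $|w_i|$ is largest. It suffices to treat the case $|w_1|=\max_i|w_i|$.

*Exchanging one coordinate.* On $\Omega_\delta$ we have $\sum_i|\zeta_i\eta_i|\ge\delta|\zeta||\eta|$. Also $|w||s|\le|\zeta||\eta|/\lambda+CD$, and both bounds hold at $y$ too. After decreasing $c$, Lemma B.1 and the inequality $\sqrt{ab}\le(a+b)/2$ give
$$
F\lesssim\lambda^{-1}e^{-cD-c|w|(|s|+|s'|)}\Big\{\bar q_1(s_1',w_1)\prod_{i\ge2}\bar q_i(s_i,w_i)+\bar q_1(s_1,w_1)\prod_{i\ge2}\bar q_i(s_i',w_i)\Big\}.
$$
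Reversal exchanges the two terms and preserves everything else, so we keep only the first.

For fixed $v$ and $w$, change variables from $x$ to
$$
t=(s_1',s_2,\dots,s_d).
$$
This map is affine, with $dx=\lambda^2dt$. Moreover $|t|^2\le|s|^2+|s'|^2$. The quantity to be bounded is thus at most a constant times
$$
\lambda\int dt\int_{\mathcal W(t)}\mu(dw)\prod_i\bar q_i(t_i,w_i)\,|w|^2e^{-c|w||t|}\,\Lambda(t,w). \tag{15}
$$
Here $\mathcal W(t)=\{w:|w|>C_0\lambda^2|t|,\ |w_1|=\max_i|w_i|\}$, and
$$
\Lambda(t,w)=\int_{\Omega_\delta}e^{-cD}\,dv,
$$
with $D$ regarded as a function of $(t,w,v)$.

*Integrating over the direction.* Fix $t$ and $w\in\mathcal W(t)$, and write $t_*,w_*$ for their last $d-1$ coordinates. Parametrise
$$
v=\frac{(\tau,\omega)}{\sqrt{1+\tau^2}},\qquad\omega\in\mathbb S^{d-2},\quad\delta\le|\tau|\le1/\delta .
$$
Then $dv\asymp d\tau\,d\omega$, where $d\omega$ is counting measure if $d=2$.

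Suppose $D\le M^2$ with $M\ge1$, so that $|\Pi_\perp s|\le M$. This constrains $v$ in two ways.

First, $t_*$ lies within $M$ of the line $\mathbb R\omega$. This confines $\omega$ to a set of measure $\lesssim(M/|t_*|)^{d-2}$.

Second, $(1,-\tau\omega)$ is orthogonal to $v$, so $|s_1-\tau\,\omega\cdot t_*|\lesssim M$. Substitute $s_1=t_1+w_1+\beta v_1(v\cdot w)$ and multiply by $\tau+1/\tau$. We obtain $|\Phi(\tau)|\lesssim M$, where
$$
\Phi(\tau)=\beta(\tau w_1+\omega\cdot w_*)+(\tau+1/\tau)(t_1+w_1-\tau\,\omega\cdot t_*).
$$
Now $\Phi'(\tau)=\beta w_1+O(|t|+|w|)$, while $|w_1|\ge|w|/\sqrt d$ and $|t|<|w|/(C_0\lambda^2)$. Fix $C_0$ large. For small $\lambda$ we then have $|\Phi'|\gtrsim|w|/\lambda^2$ on both intervals of $\tau$. So for each $\omega$, the admissible $\tau$ have measure $\lesssim M\lambda^2/|w|$.

The set $\{v\in\Omega_\delta:D\le M^2\}$ therefore has measure $\lesssim M^{d-1}\lambda^2|w|^{-1}|t_*|^{2-d}$. Use $e^{-cD}\le e^{-c\lambda^2|t|^2/2}e^{-cD/2}$ and sum over integers $M$. This gives
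$$
\Lambda(t,w)\lesssim\frac{\lambda^2}{|w|\,|t_*|^{d-2}}\,e^{-c\lambda^2|t|^2/2}.
$$

Finally, $|w|e^{-c|w||t|}\lesssim1/|t|$ and $\int\prod_i\bar q_i(t_i,w_i)\,\mu(dw)=2^d$. Using polar coordinates in $t_*$, we see that (15) is at most a constant times
$$
\lambda^3\int_{\mathbb R}\int_0^\infty\frac{e^{-c\lambda^2(t_1^2+r^2)/2}}{\sqrt{t_1^2+r^2}}\,dr\,dt_1\lesssim\lambda^2.\qquad∎
$$

### B.6 Proof of Theorem 3.2

Here $k=1$, and we identify $\eta$ with the scalar $v\cdot\nabla U(\tilde x)$. Put
$$
a_j(x)=1+|s_j(x)|,\qquad b(x)=\lambda\min_{j\in I}|s_j(x)|.
$$
By (7), $b$ is $\kappa$-Lipschitz as a function of $\tilde x$.

For $i\in I$, consider a line $x(t)=x^\circ+\lambda te_i$. Along it $d\tilde x/dt=v_iv+\lambda\Pi_\perp e_i$. Writing $H=v^T\nabla^2U\,v\in[1,\kappa]$, we get
$$
\frac{d\eta}{dt}=v_iH+O(\lambda),\qquad\frac{d(\lambda s_j)}{dt}=-v_iv_jH+O(\lambda). \tag{16}
$$

Call $x$ and $x'$ *close* if, with some fixed constants and for all $j$,
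$$
|\tilde x-\tilde x'|\lesssim1,\qquad|x_j-x_j'|\lesssim1/a_j(x),\qquad a_j(x')\asymp a_j(x).
$$
This relation is symmetric and transitive up to a change of constants.

**Lemma B.4.** *For Algorithm 1, close points $x$ and $x'$ have overlap $\gtrsim\min\{1,\lambda+b(x)\}^2$.*

*Proof.* In Algorithm 1 we have $\tau_j\asymp1/a_j$, and the mean increment is at most $\tau_j/2$ in modulus. If $y$ is close to $x$, both proposal densities are therefore $\gtrsim\prod_ja_j(x)$. Also $\pi_\lambda(y)\gtrsim\pi_\lambda(x)$ by (7). Such a $y$ is close to $x'$ as well. So accepted moves from $x$ and from $x'$ both have density $\gtrsim\prod_ja_j(x)$ at $y$.

Let $i\in I$ minimise $a_i=a_i(x)$, and put $\varepsilon=\min(1,\lambda a_i)=\min\{1,\lambda+b(x)\}$. It suffices to show that the points close to $x$ have volume $\gtrsim\varepsilon^2/\prod_ja_j$.

If $\lambda a_i\ge1$, take the box $|w_j|\le c/a_j$. On it $|\tilde y-\tilde x|\lesssim c$. For small $c$, (7) gives $|s_j(y)-s_j(x)|\le a_j/2$ for all $j$, as required.

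If $\lambda a_i<1$, choose $w_j\in[-1/a_j,1/a_j]$ freely for $j\ne i$. The value $w_i^\circ$ that makes $v\cdot w=0$ satisfies $|w_i^\circ|\lesssim1/a_i$. At the resulting point, $|\tilde y-\tilde x|\lesssim1$ and so $|\eta(y)-\eta(x)|\lesssim1$. By (16) there is an interval of values $w_i$, of length $\asymp\lambda\varepsilon$ and within $O(\lambda)$ of $w_i^\circ$, on which $|\eta(y)-\eta(x)|\le\varepsilon/2$.

On that interval $|w_i|\lesssim1/a_i$ and $|\tilde y-\tilde x|\lesssim1$. By (6),
$$
|s_j(y)-s_j(x)|\le|v_j|a_i/2+O(1)\le a_j/2+O(1).
$$
Since $a_j(y)\ge1$, these points are close to $x$. Their volume is $\asymp\lambda\varepsilon/\prod_{j\ne i}a_j=\varepsilon^2/\prod_ja_j$. ∎

Fix a bounded $f$. Integrals with no stated measure are taken against $\pi_\lambda$.

*Step 1: points where some partial derivative is small.* We show that
$$
\int f^2\le C_1\Big\{\lambda^{-2}\mathcal E(f)+\int_{b\ge2}f^2\Big\}. \tag{17}
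$$

Fix $i\in I$ and a line $x(t)$ as above, with its origin chosen so that $s_i(x^\circ)=0$. By (16), each $s_j$ with $j\in I$ has a single zero $t_j$ on the line, and $\lambda|s_j|\asymp|t-t_j|$. In particular $t_i=0$, and the part of the line where $\lambda|s_i|<2$ lies in a fixed interval $[-T,T]$. On any fixed bounded interval, $\pi_\lambda(x(t))\asymp\pi_\lambda(x^\circ)$ and $a_i\lesssim1/\lambda$.

Put $r(t)=\min_{j\in I}|t-t_j|$, so that $b\asymp r$. Let $\varepsilon$ run through $\lambda,2\lambda,4\lambda,\dots,\varepsilon_*$. Here $\varepsilon_*\asymp1$ is so large that $\varepsilon_*\ge T$ and that $r\ge\varepsilon_*$ implies $b\ge2$.

Take $t,t'$ in a fixed bounded interval, with $|t-t'|\lesssim\varepsilon$ and with $\lambda+r(t)$ and $\lambda+r(t')$ both $\gtrsim\varepsilon$. These points are close, because $\lambda a_j\asymp\lambda+|t-t_j|$ for $j\in I$, while the other $s_j$ change by $O(1)$. Lemmas B.4 and A.1 give
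$$
(f(t)-f(t'))^2\lesssim\varepsilon^{-2}\{\Gamma(t)+\Gamma(t')\}. \tag{18}
$$

For each $j$ with $|t_j|\le2T$, choose an interval of length $\varepsilon$ within $(3d+1)\varepsilon$ of $t_j$ on which $r\ge\varepsilon$. This is possible because each zero excludes at most three of $3d+1$ consecutive intervals. Let $f_{j,\varepsilon}$ be the average of $f$ over the chosen interval. All these intervals lie in a fixed $[-T',T']\supset[-T,T]$. Put $\bar\Gamma=\int_{-T'}^{T'}\Gamma\,dt$.

By (18), $(f_{j,\varepsilon}-f_{j,2\varepsilon})^2\lesssim\varepsilon^{-3}\bar\Gamma$. Summing a geometric series of square roots gives $(f_{j,\varepsilon}-f_{j,\varepsilon_*})^2\lesssim\varepsilon^{-3}\bar\Gamma$.

Partition $[-T,T]$ into sets $E_{j,\varepsilon}$, according to the nearest zero $t_j$ and the least scale $\varepsilon\ge r(t)$. Each such set has length at most $2\varepsilon$, and $\lambda+r\ge\varepsilon/2$ on it. Using (18) once more,
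$$
\int_{E_{j,\varepsilon}}f^2\,dt\lesssim\varepsilon^{-2}\bar\Gamma+\varepsilon f_{j,\varepsilon_*}^2 .
$$
Summing over $j$ and $\varepsilon$ yields
$$
\int_{-T}^Tf^2\,dt\lesssim\lambda^{-2}\bar\Gamma+\int_{-T'}^{T'}\mathbf 1_{b\ge2}\,f^2\,dt .
$$
Multiply by $\pi_\lambda(x^\circ)$, integrate over the lines parallel to $e_i$, and sum over $i\in I$. This proves (17).

*Step 2: the tails.* Choose $\alpha$ with $8C_1e^{-\alpha/8}\le1/2$. Then choose a dyadic $\varrho_0\ge\kappa\alpha$ for which Lemma A.2 holds with $\nu=\pi$. For $\varrho>\varrho_0$ and $\varrho/2<|\tilde x|\le\varrho$, put $\mathcal Tx=(1-\alpha/\varrho^2)x$.

If $b(x)\ge2$, then $b\ge1$ and $a_j\lesssim\varrho/\lambda$ on the whole segment from $x$ to $\mathcal Tx$. Divide the segment into $M=\lceil\alpha/\lambda\rceil$ equal steps, with endpoints $x^{(0)},\dots,x^{(M)}$. Each step changes $\tilde x$ and $x$ by at most $\lambda/\varrho$, and changes $s$ by $O(1)$. So consecutive points are close and have overlap $\gtrsim1$. Hence
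$$
(f(x)-f(\mathcal Tx))^2\lesssim M\sum_{l=0}^M\Gamma(x^{(l)}).
$$
Apply Lemma A.2 to $\Gamma$ and to $f^2$, and sum over $\varrho$. We obtain
$$
\int_{b\ge2,\ |\tilde x|>\varrho_0}f^2\le C\lambda^{-2}\mathcal E(f)+8e^{-\alpha/8}\int f^2. \tag{19}
$$

*Step 3: the centre.* For small $\lambda$, equation (6) shows that $\{b\ge2,\ |\tilde x|\le\varrho_0\}$ is contained in
$$
R=\{1\le|\eta|\le\kappa\varrho_0,\ |z|\le\varrho_0\}.
$$
On $R$ we have $a_j\asymp1/\lambda_j$ for all $j$, and the density of $(\eta,z)$ is $\asymp1$. Any two points of $R$ with $|z-z'|\lesssim\lambda$ are therefore close, with overlap $\gtrsim1$.

Join $(\eta,z)$ to $(\eta,z')$ by $\lceil1/\lambda\rceil$ equal steps in $z$, and then go to $(\eta',z')$ in one more step. Apply Lemma A.1 along this path. Integrating over both endpoints, with the change of variables from the proof of Lemma A.3, gives
$$
\int_R(f-f_R)^2\lesssim\lambda^{-2}\mathcal E(f), \tag{20}
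$$
where $f_R$ is the mean of $f$ on $R$.

Replace $f$ by $f-f_R$. Combining (17), (19) and (20) gives
$$
\int f^2\le C\lambda^{-2}\mathcal E(f)+\frac12\int f^2 .
$$
Hence $\mathrm{Var}_{\pi_\lambda}f\lesssim\lambda^{-2}\mathcal E(f)$. ∎
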